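\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\UR}{U\!R}

\title{Opacity Enforcement by Non-deterministic Supervisors: A Short Proof via Table Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the enforcement of current-state opacity in finite discrete-event systems by supervisors that draw each control decision from a non-empty set. The intruder observes the same events as the supervisor and knows its policy, but does not see the decisions drawn. Xie, Yin and Li showed that this problem can be solved in doubly-exponential time, and that supervisors based on a finite information state suffice. We give a short, self-contained proof of their theorem. We start from a table that allows every decision at every information state and delete entries that fail one of two tests. Soundness is read off from the tests. Completeness is a single invariant: an entry that some solution could use is never deleted. No game graph is needed, and no supervisor has to be converted into another. The same invariant shows that the output is the most permissive solution whenever a solution exists, and the running time is only singly exponential in the number of controllable events.
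\end{abstract}

\begin{IEEEkeywords}
Opacity, supervisory control, discrete-event systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{pacity} requires that an observer of a system can never be certain that a secret holds \cite{bryans}. It is a standard confidentiality requirement for Discrete-Event Systems (DES); see \cite{survey} for a recent overview. When a system is not opaque, one may try to repair it by a supervisor that disables some of its events.

The difficulty of this task depends on what the intruder knows. If it is unaware of the supervisor, its estimates can be computed in advance from the plant \cite{tong}. If it knows the control policy, its estimates depend on the very supervisor being designed. For deterministic supervisors, the latter problem is solved under assumptions on the event sets in \cite{dubreil,yin,moulton}. An intruder that sees the online decisions instead of the policy is treated in \cite{cui}.

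Non-deterministic supervisors go back to \cite{inan,kumar}. Xie, Yin and Li \cite{xie} applied them to opacity, with a public policy and private online choices. Their main result is a sound and complete synthesis algorithm of doubly-exponential complexity. Its output depends only on an \emph{information state} (IS), which pairs the supervisor's state estimate with the set of estimates that the intruder thinks the supervisor may hold. Their proof builds a bipartite transition system whose moves assign decision sets to all of these estimates at once. It prunes this system, extracts a supervisor by a depth-first search, and shows that the result is correct among IS-based supervisors. A further search, over estimates labeled with histories, converts an arbitrary solution into an IS-based one. We know of no other proof.

In this paper, we prove the theorem, in the same setting, by pruning the supervisor itself. We keep a table with one row for each set $y$ of estimates. The row lists pairs consisting of an estimate in $y$ and a decision, and initially it lists them all. A pair is deleted if its row reveals the secret, or if it leads to an estimate that has no decision left. The key is to regard $y$ as an \emph{upper bound} on the intruder's knowledge. Row $y$ then retains everything that any solution does while the intruder's knowledge is contained in $y$. This invariant is checked in a few lines and makes no assumption on the memory of the solution. It therefore yields completeness and the sufficiency of IS-based supervisors at the same time. It also shows that the output is the most permissive solution, a question that \cite{xie} addresses only by a heuristic.

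Several ingredients come from earlier work. The model and the information state are those of \cite{xie}. Supremal opaque behaviors are studied as fixed points in \cite{badouel}. The closest precedent for our method is that of Dubreil, Darondeau and Marchand \cite{dubreil}, who repeatedly restrict a controller defined on pairs of a state and an estimate, while the estimates change with the controller. Comparing estimates by inclusion as control is tightened is also the idea behind the subobservers of \cite{moulton}. Both works treat deterministic supervisors that observe all controllable events. Our contribution is the table and its invariant for the problem of \cite{xie}. The proofs use no result from these papers.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:prob} gives an example and states the problem. Section~\ref{sec:flow} describes how estimates evolve. Section~\ref{sec:syn} presents the algorithm. Section~\ref{sec:proof} proves the main theorem and also derives the correctness of the original algorithm of \cite{xie}. Section~\ref{sec:con} concludes.

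\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function $\delta$, generated language $\mathcal L(G)$ and secret states $X_S\subseteq X$. Each event is observable ($\Sigma_o$) or unobservable ($\Sigma_{uo}$), and controllable ($\Sigma_c$) or uncontrollable ($\Sigma_{uc}$). No relation between these two partitions is assumed. The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events. The set of control decisions is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$.

For $m\subseteq X$, $\gamma\in\Gamma$ and $\sigma\in\Sigma_o$, let
\begin{align*}
\UR_\gamma(m)&=\{\delta(x,w):x\in m,\ w\in(\Sigma_{uo}\cap\gamma)^*\},\\
m\cdot\gamma\sigma&=
\begin{cases}
\{\delta(x,\sigma):x\in\UR_\gamma(m)\}&\text{if }\sigma\in\gamma,\\
\emptyset&\text{otherwise,}
\end{cases}
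\end{align*}
where undefined values of $\delta$ are ignored.

\subsection{Non-deterministic Supervisory Control}

A \emph{history} is a string $\rho=\gamma_0\sigma_1\cdots\gamma_{n-1}\sigma_n\in(\Gamma\Sigma_o)^*$. Its \emph{observation} is $\rho|_\Sigma=\sigma_1\cdots\sigma_n$. A \emph{supervisor} is any function
\[
S:(\Gamma\Sigma_o)^*\to 2^\Gamma\setminus\{\emptyset\}.
\]
After history $\rho$, it draws a decision from $S(\rho)$ and applies it until the next observable event. The values are non-empty because some decision must be applied. The supervisor is \emph{deterministic} if all its values are singletons. The history $\rho$ is \emph{allowed} by $S$ if $\gamma_i\in S(\gamma_0\sigma_1\cdots\gamma_{i-1}\sigma_i)$ for $0\le i<n$.

Write a string of $\mathcal L(G)$ as $w_0\sigma_1w_1\cdots\sigma_nw_n$, with $w_i\in\Sigma_{uo}^*$ and $\sigma_i\in\Sigma_o$. It belongs to the closed-loop language $\mathcal L(S/G)$ if and only if there are an allowed history $\rho=\gamma_0\sigma_1\cdots\gamma_{n-1}\sigma_n$ and a decision $\gamma_n\in S(\rho)$ such that
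\begin{equation}\label{eq:loop}
w_i\sigma_{i+1}\in\gamma_i^*\quad(0\le i<n)\qquad\text{and}\qquad w_n\in\gamma_n^*.
\end{equation}
This is the closed-loop language of \cite[Def.~1]{xie}, with the recursion written out.

\subsection{Opacity}

The intruder knows $G$ and $S$ and sees the events in $\Sigma_o$, but not the decisions drawn. After observing $s\in\Sigma_o^*$, its state estimate is
\[
X_I(s)=\{\delta(x_0,t):t\in\mathcal L(S/G),\ P(t)=s\}.
\]
We say that $S$ \emph{enforces opacity} if $X_I(s)\not\subseteq X_S$ whenever $X_I(s)\neq\emptyset$.

\section{Opacity under Non-deterministic Supervisors}\label{sec:prob}

\subsection{Motivating Example}

\begin{figure}[t]
\[
\begin{array}{l}
0\xrightarrow{\ a\ }2\xrightarrow{\ c\ }4\\[2pt]
\!\downarrow{\scriptstyle c}\\
1\xrightarrow{\ a\ }3\xrightarrow{\ c\ }5\circlearrowleft{\scriptstyle a}
\end{array}
\]
\caption{A plant with $x_0=0$, $\Sigma_o=\Sigma_{uc}=\{a\}$, $\Sigma_c=\Sigma_{uo}=\{c\}$ and $X_S=\{0,2,3,5\}$.}\label{fig:G}
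\end{figure}

\begin{myexm}\label{ex:1}\upshape
The plant in Fig.~\ref{fig:G} has two decisions, $\alpha=\{a\}$ and $\beta=\{a,c\}$. Suppose that $S$ enforces opacity. Then $\beta\in S(\epsilon)$, since otherwise $X_I(\epsilon)=\{0\}$. Next, $\beta\notin S(\beta a)$, since otherwise $X_I(aa)=\{5\}$. The observation $a$ cannot be prevented, and the only string with this observation that reaches a non-secret state is $ac$. This string needs $\beta$ as the second decision, so the first decision must be $\alpha$. Hence $S(\epsilon)=\{\alpha,\beta\}$, and $S$ is not deterministic.

Conversely, let $S(\epsilon)=\{\alpha,\beta\}$, $S(\alpha a)=\{\beta\}$ and $S(\beta a)=\{\alpha\}$. The only non-empty estimates are $X_I(\epsilon)=\{0,1\}$ and $X_I(a)=\{2,3,4\}$, so $S$ enforces opacity.
\end{myexm}

\subsection{Problem Formulation}

\begin{myprob}\label{prob}
Given $G$ and $X_S$, find a supervisor that enforces opacity, or report that there is none.
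\end{myprob}

We call such a supervisor a \emph{solution}. As in \cite{xie}, non-blockingness is not required.

\begin{remark}\label{rem:nested}\upshape
Remark~1 of \cite{xie} proposes to consider only sets of pairwise incomparable decisions. This can lose solutions: in Example~\ref{ex:1}, every solution offers both $\alpha$ and $\beta\supset\alpha$. The smaller decision is useful because it gives the supervisor a sharper estimate. We therefore admit all non-empty decision sets, as does the formal problem statement of \cite{xie}.
\end{remark}

\section{Estimates and Their Flow}\label{sec:flow}

\subsection{Information State}

The supervisor's estimate after a history is defined by
\[
E(\epsilon)=\{x_0\},\qquad E(\rho\gamma\sigma)=E(\rho)\cdot\gamma\sigma.
\]
It does not depend on $S$. Let $M=2^X\setminus\{\emptyset\}$ and $y_0=\{\{x_0\}\}$. For a supervisor $S$ and $s\in\Sigma_o^*$, let $H_S(s)$ be the set of histories $\rho$ allowed by $S$ with $\rho|_\Sigma=s$ and $E(\rho)\neq\emptyset$. Put
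\begin{align*}
Y_S(s)&=\{E(\rho):\rho\in H_S(s)\},\\
R_S(s)&=\{(E(\rho),\gamma):\rho\in H_S(s),\ \gamma\in S(\rho)\}.
\end{align*}
Thus $Y_S(s)\subseteq M$ lists the estimates that the supervisor may hold after $s$, and $R_S(s)$ lists what it may do with them. Note that $Y_S(\epsilon)=y_0$.

\begin{mydef}[\cite{xie}]\upshape
A supervisor $S$ is \emph{IS-based} if, for $s\in\Sigma_o^*$ and $\rho\in H_S(s)$, the set $S(\rho)$ depends only on the pair $(E(\rho),Y_S(s))$.
\end{mydef}

\subsection{Update of the Estimates}

For $R\subseteq M\times\Gamma$ and $\sigma\in\Sigma_o$, define
\begin{align*}
\dom R&=\{m:(m,\gamma)\in R\},\\
N_\sigma(R)&=\{m\cdot\gamma\sigma:(m,\gamma)\in R\}\setminus\{\emptyset\},\\
U(R)&=\textstyle\bigcup_{(m,\gamma)\in R}\UR_\gamma(m).
\end{align*}
All three operators are monotone in $R$.

\begin{mylem}\label{lem}
For every supervisor $S$, $s\in\Sigma_o^*$ and $\sigma\in\Sigma_o$,
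\begin{align}
\dom R_S(s)&=Y_S(s),\label{eq:dom}\\
N_\sigma(R_S(s))&=Y_S(s\sigma),\label{eq:next}\\
U(R_S(s))&=X_I(s).\label{eq:states}
\end{align}
\end{mylem}

\begin{proof}
Equation~\eqref{eq:dom} holds because $S(\rho)\ne\emptyset$. Equation~\eqref{eq:next} holds because $\rho\gamma\sigma\in H_S(s\sigma)$ if and only if $\rho\in H_S(s)$, $\gamma\in S(\rho)$ and $E(\rho)\cdot\gamma\sigma\neq\emptyset$. For \eqref{eq:states}, fix a history $\rho$ and a decision $\gamma_n$. By the definition of $E$, the strings of $\mathcal L(G)$ that satisfy \eqref{eq:loop} end in exactly the states of $\UR_{\gamma_n}(E(\rho))$. Take the union over all allowed $\rho$ with observation $s$ and all $\gamma_n\in S(\rho)$. Histories with $E(\rho)=\emptyset$ contribute nothing.
\end{proof}

\section{Synthesis by Table Pruning}\label{sec:syn}

\subsection{Tables and Their Supervisors}

A \emph{table} $\Theta$ assigns to each $y\subseteq M$ a \emph{row} $\Theta(y)\subseteq y\times\Gamma$. It determines a set $y_s\subseteq M$ for each observation $s$ by
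\[
y_\epsilon=y_0,\qquad y_{s\sigma}=N_\sigma(\Theta(y_s)).
\]
It also determines a supervisor
\[
S_\Theta(\rho)=\{\gamma:(E(\rho),\gamma)\in\Theta(y_s)\},\qquad s=\rho|_\Sigma.
\]
If this set is empty, we use the default value $\{\Sigma\}$. To run $S_\Theta$, one stores only $E(\rho)$ and $y_s$.

\subsection{Synthesis Algorithm}

\begin{mydef}\upshape
A pair $(m,\gamma)$ in row $\Theta(y)$ is \emph{bad} if
\begin{itemize}
\item[(B1)] $U(\Theta(y))\subseteq X_S$; or
\item[(B2)] for some $\sigma\in\Sigma_o$, the set $m\cdot\gamma\sigma$ is non-empty and is not in $\dom\Theta(y')$, where $y'=N_\sigma(\Theta(y))$.
\end{itemize}
A table with no bad pair is \emph{stable}.
\end{mydef}

Both tests refer to the current table. In particular, the row $y'$ consulted in (B2) may change as pairs are deleted. Algorithm~\ref{alg} deletes bad pairs one at a time, in any order. We write $\Theta^*$ for its final table, which is stable.

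\begin{algorithm}[t]
\nl $\Theta(y)\gets y\times\Gamma$ for every $y\subseteq M$\;
\nl \While{some row contains a bad pair}{
\nl delete that pair from that row\;}
\nl \textbf{return} $S_\Theta$ if $\Theta(y_0)\neq\emptyset$, and ``no solution'' otherwise\;
\caption{Table Pruning}\label{alg}
\end{algorithm}

\begin{myexm}\upshape
For the plant in Fig.~\ref{fig:G}, the initial table leads under $a$ from $y_0$ to $y_1=\{\{2\},\{2,3\}\}$, and from $y_1$ to $y_2=\{\{5\}\}$. Both pairs in row $y_2$ are deleted by (B1). Then $(\{2,3\},\beta)$ is deleted from row $y_1$ by (B2), after which $N_a(\Theta(y_1))=\emptyset$. Rows $y_0$ and $y_1$ undergo no further change. The output offers $\{\alpha,\beta\}$ after $\epsilon$ and after $\alpha a$, and $\{\alpha\}$ after $\beta a$.
\end{myexm}

We close this section with the running time. The initial table has at most $K=2^{2^{|X|}}\cdot2^{|X|+|\Sigma_c|}$ pairs. There are thus at most $K$ deletions, each found by testing at most $K$ pairs, and a test reads at most $|\Sigma_o|+1$ rows. The total time is polynomial in $K$ and $|\Sigma|$, that is,
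\begin{equation}\label{eq:time}
2^{O(2^{|X|}+|\Sigma_c|)}\cdot|\Sigma|^{O(1)}.
\end{equation}
For comparison, the size bound for the structure in \cite{xie} contains the term $2^{2^{|X|+|\Sigma_c|}}$.

\section{Correctness of the Synthesis Procedure}\label{sec:proof}

\subsection{Soundness and Completeness}

We first show that stable tables give solutions.

\begin{mypro}\label{pro:sound}
If $\Theta$ is stable and $\Theta(y_0)\ne\emptyset$, then $S_\Theta$ is IS-based and enforces opacity.
\end{mypro}

\begin{proof}
We have $\dom\Theta(y_s)=y_s$ for every $s$. For $y_0$ this holds because $y_0$ is a singleton with a non-empty row. An element of $y_{s\sigma}$ is a non-empty set $m\cdot\gamma\sigma$ with $(m,\gamma)\in\Theta(y_s)$, and it lies in $\dom\Theta(y_{s\sigma})$ because (B2) fails.

Let $S=S_\Theta$. If $Y_S(s)=y_s$, then the default value is not used on $H_S(s)$, so $R_S(s)=\Theta(y_s)$, and \eqref{eq:next} gives $Y_S(s\sigma)=y_{s\sigma}$. By induction from $Y_S(\epsilon)=y_0$, these equalities hold for all $s$. Hence $S$ is IS-based. Moreover, $X_I(s)=U(\Theta(y_s))$ by \eqref{eq:states}. If this set is non-empty, then row $y_s$ contains a pair. Since (B1) fails for that pair, $X_I(s)\not\subseteq X_S$.
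\end{proof}

The next statement is the invariant. It concerns an arbitrary solution, which may use infinite memory.

\begin{mypro}\label{pro:complete}
Let $S$ enforce opacity. Throughout Algorithm~\ref{alg}, for all $s\in\Sigma_o^*$ and $y\subseteq M$,
\begin{equation}\label{eq:inv}
Y_S(s)\subseteq y\quad\Longrightarrow\quad R_S(s)\subseteq\Theta(y).
\end{equation}
\end{mypro}

\begin{proof}
The initial table satisfies \eqref{eq:inv}. Suppose that the current table does, and let $Y_S(s)\subseteq y$ and $(m,\gamma)\in R_S(s)$. It suffices to show that $(m,\gamma)$ is not bad in row $y$, for then the next deletion preserves \eqref{eq:inv}.

By \eqref{eq:inv} and \eqref{eq:states}, $U(\Theta(y))\supseteq X_I(s)\supseteq m\neq\emptyset$. By opacity, $X_I(s)$ contains a non-secret state. So (B1) fails.

Let $\sigma\in\Sigma_o$ and $y'=N_\sigma(\Theta(y))$. By \eqref{eq:inv} and \eqref{eq:next}, $y'\supseteq Y_S(s\sigma)$. We may therefore apply \eqref{eq:inv} to $s\sigma$ and $y'$, and \eqref{eq:dom} gives $\dom\Theta(y')\supseteq Y_S(s\sigma)$. By \eqref{eq:next}, the latter set contains $m\cdot\gamma\sigma$ unless $m\cdot\gamma\sigma=\emptyset$. So (B2) fails.
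\end{proof}

The main theorem follows. Maximal permissiveness and the dependence on $|\Sigma_c|$ in \eqref{eq:time} are the additions to the result of \cite{xie}.

\begin{mythm}\label{thm}
For every finite plant $G$ and secret $X_S$, the following are equivalent:
\begin{enumerate}
\item some supervisor enforces opacity;
\item $\Theta^*(y_0)\neq\emptyset$;
\item some IS-based supervisor enforces opacity.
\end{enumerate}
When they hold, $S_{\Theta^*}$ is an IS-based solution, and $\mathcal L(S/G)\subseteq\mathcal L(S_{\Theta^*}/G)$ for every solution $S$. In particular, Algorithm~\ref{alg} is sound and complete for Problem~\ref{prob} and runs in time \eqref{eq:time}. There are plants that have a solution but no deterministic one.
\end{mythm}

\begin{proof}
If $S$ is a solution, then \eqref{eq:inv} with $s=\epsilon$ gives $\Theta^*(y_0)\supseteq R_S(\epsilon)\ne\emptyset$. If $\Theta^*(y_0)\ne\emptyset$, then $S_{\Theta^*}$ is an IS-based solution by Proposition~\ref{pro:sound}. Clearly 3) implies 1).

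For maximality, let $S$ be a solution and let the sets $y_s$ be those of $\Theta^*$. If $Y_S(s)\subseteq y_s$, then $R_S(s)\subseteq\Theta^*(y_s)$ by \eqref{eq:inv}, and so $Y_S(s\sigma)\subseteq y_{s\sigma}$ by \eqref{eq:next}. By induction these inclusions hold for all $s$. Thus $S(\rho)\subseteq S_{\Theta^*}(\rho)$ for every $\rho\in H_S(s)$. The history and decision that witness \eqref{eq:loop} for $S$ therefore also witness it for $S_{\Theta^*}$.

The time bound was shown in Section~\ref{sec:syn}, and the last claim in Example~\ref{ex:1}.
\end{proof}

\subsection{The Algorithm of Xie, Yin and Li}

Theorem~\ref{thm} is now proved. For completeness, we note that the correctness of the original procedure \cite[Cor.~2]{xie} follows as well. We state that procedure in our notation, with all non-empty decision sets admitted (Remark~\ref{rem:nested}) and with empty estimates, which arise from no execution, discarded.

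A \emph{move} at a non-empty $y\subseteq M$ is a set $R\subseteq y\times\Gamma$ with $\dom R=y$. Moves are the macro-control-decisions of \cite{xie}. The state of the bipartite system entered by $R$ is secret-revealing exactly when $U(R)\subseteq X_S$, and its successors are the non-empty sets $N_\sigma(R)$. Call a move \emph{good} for a family $W$ if $U(R)\not\subseteq X_S$ and all its successors are in $W$. Call $W$ \emph{closed} if each of its members has a move that is good for $W$.

The pruning phase of \cite{xie} retains the largest closed family $W^*$ and its good moves. Algorithm~2 of \cite{xie} reports failure if $y_0\notin W^*$. Otherwise it starts at $y_0$, chooses any good move at each set that it reaches, and returns the supervisor that follows these moves.

\begin{mycol}
For every choice of good moves, this procedure is sound and complete for Problem~\ref{prob}.
\end{mycol}

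\begin{proof}
Take the chosen moves as the rows of a table $\Theta$, and leave the other rows empty. The supervisor returned is $S_\Theta$. Test (B1) fails because the moves are good. Test (B2) fails because every successor $y'$ is reached and so receives a move with domain $y'$. Thus Proposition~\ref{pro:sound} applies. Conversely, let $S$ be a solution. By Lemma~\ref{lem}, the non-empty sets $Y_S(s)$ form a closed family, with good moves $R_S(s)$. This family contains $y_0$, so $y_0\in W^*$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have reproved the synthesis theorem of Xie, Yin and Li by deleting entries from the table that allows everything. The invariant \eqref{eq:inv} accounts for completeness, for the sufficiency of information states and for maximal permissiveness. The algorithm remains doubly exponential in the number of plant states, and we have not shown that this is necessary. The invariant relies on the fact that adding possibilities to the intruder's estimate never reveals a secret. It would be interesting to apply it to other security properties with the same monotonicity.

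\end{document}
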